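# Relapse after Hand-Off: Lifetime Reserve Risk in a Lognormal Model of Proof-of-Stake Security

Claude

*Autonomous unpublished manuscript*

**Abstract.** A proof-of-stake protocol can subsidize validators from a token reserve until demand is high enough for fees to pay for security. Penna and Schneider call the first such date the hand-off, and count the transition as successful if security lasts until then. Demand can fall back, however. We ask whether the hand-off ends the risk against which the reserve is held.

We use their model with myopic validators and lognormal price and demand, assuming that log-demand has positive drift and that the shocks are not perfectly correlated. The probability of ever failing is a floor, which no reserve policy affects, plus an avoidable part. For fixed policy parameters, we prove that the avoidable part is asymptotic to $C R_0^{-\gamma}(\log R_0)^{-3/2}$ as the initial reserve $R_0$ grows. The exponent is explicit and independent of fee retention. The share of avoidable failures that occur *after* a successful hand-off tends to one.

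For large initial demand, we find the critical payout rate below which retained fees make avoidable failure negligible relative to the floor. Finally, we compare payout rules as the target avoidable risk $p$ tends to zero. Relative to the best adaptive rule, the best calendar schedule needs $\Theta(\sqrt{\log(1/p)})$ times more reserve, and the best constant rate needs $\Theta(\log(1/p))$ times more.

**Keywords:** Blockchain, Proof-of-Stake, Reserve, Tokenomics, Ruin Probability

## 1 Introduction

A young proof-of-stake protocol may earn too little in fees to pay for the security it needs, and a reserve of native tokens can cover the gap. Penna and Schneider [11] compute the smallest reserve that sustains a security target at a given token price and demand level. Once demand passes a cutoff, this requirement is zero. Their hand-off problem is to reach the cutoff before security fails.

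Reaching the cutoff does not keep the protocol there. Demand continues to fluctuate, and the reserve continues to pay out. When demand returns to a level at which a subsidy is needed, the remaining tokens may be too few or too cheap. We call a failure that follows a successful hand-off a *relapse*.

The distinction matters for governance. If relapses are a minor correction, the reserve is launch financing and can be sized for the first hand-off. If they dominate, it is long-term insurance, and both its size and its payout schedule should be chosen differently. This leads to our question:

> *Does a successful hand-off end the risk against which the reserve is held? If not, how large must the reserve be, and how should it be paid out, to protect the protocol over its whole lifetime?*

#### Our Contribution

We study the myopic equilibrium of [11] under its lognormal dynamics, with positive demand drift and imperfectly correlated shocks. On some paths demand falls so low that no reserve can meet the target. We call failures on the remaining paths *avoidable*.

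1. For a fixed policy and $R_0\to\infty$, we find the exact asymptotics of the avoidable failure probability and a normal limit for the failure date (Theorem 4). A bound with the same exponent holds for every positive reserve (Proposition 3).
2. We show that avoidable failure before hand-off has a strictly larger exponent. With a large reserve, almost every avoidable failure is therefore a relapse (Theorem 6).
3. For large initial demand and positive fee retention, we locate the payout rate at which retained fees stop insuring against relapse (Theorem 7).
4. We determine the optimal order of avoidable risk for adaptive, calendar, and constant payout rules as $R_0\to\infty$. We also find the asymptotically optimal constant rate (Theorem 9).

#### Related Literature

The model, equilibrium, and security threshold are due to Penna and Schneider [11]. They bound finite-horizon failure probabilities and the time to first hand-off, and propose adaptive policy as future work. Carlsten et al. [3] study incentive problems under fee-only rewards. Perepelitsa [12] studies proof-of-stake dynamics with an endogenous token price.

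Our methods come from ruin and queueing theory. Exponential supermartingales and changes of measure are the classical Cramér–Lundberg tools. Power-law ruin for a reserve invested in a risky asset is known [5], and exact asymptotics for two-dimensional risk processes appear in [2]. Foley and McDonald [4] distinguish rare events with purely exponential asymptotics from "bridges", which carry a polynomial correction. Our failures before and after hand-off follow these two patterns on the scale $\log R_0$. Related Green function asymptotics for lattice walks are in [9]. We borrow from Goldie [6] the idea of writing an unknown probability as the potential of its own one-step defect, and we use the killed-walk estimates of [1, 7].

#### Contribution Relative to the Literature

The failure bound in [11, Theorem 30] is a union bound that deteriorates with the horizon, and the success criterion there stops at the first hand-off. We obtain matching upper and lower estimates over an infinite horizon. The ruin and queueing results above do not apply directly, because the reserve receives equilibrium fee inflows that are unbounded and depend nonlinearly on the reserve itself. To our knowledge, relapse has not been studied in this model.

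## 2 Model

### 2.1 Stage-Game Equilibrium and Security Threshold

At date $t=0,1,\dots$, the state consists of the reserve $R_t$ in tokens, the token price $P_t$, and the demand level $\xi_t$. The symbols $P,\xi,\beta$ stand for *Price*, *FeeMax*, *Sec* in [11].

Each of $N\ge2$ validators supplies $a_i\in[0,\xi/(N\beta)]$ at cost $\kappa a_i^2/2$, where $\beta,\kappa>0$. Total supply $s$ generates fee revenue $(\xi-\beta s)s$. A share $\theta\in[0,1)$ of this revenue enters the reserve, which pays out at rate $\rho\in(0,1)$. Validators divide pro rata the remaining fees and the *subsidy*
$$V_t:=\rho P_tR_t .$$
They are myopic: each maximizes its current payoff.

Let $A:=\frac{\kappa}{N}+\frac{N+1}{N}(1-\theta)\beta$. By [11, Theorem 3], the unique symmetric equilibrium has total supply
$$s^*=\min\left\{\frac{(1-\theta)\xi+\sqrt{(1-\theta)^2\xi^2+4A\frac{N-1}{N}V}}{2A},\ \frac{\xi}{\beta}\right\}.\tag{1}$$
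With $F(V,\xi):=(\xi-\beta s^*)s^*$, the reserve evolves as
$$R_{t+1}=(1-\rho)R_t+\theta F(V_t,\xi_t)/P_t .\tag{2}$$

Fix a security target $\underline s>0$. By [11, Theorem 10], $s^*\ge\underline s$ holds exactly when
$$\xi\ge\xi^{\rm cap}:=\beta\underline s\quad\text{and}\quad V\ge h(\xi):=\tfrac{N}{N-1}\big[A\underline s^2-(1-\theta)\xi\underline s\big]_+ .\tag{3}$$
The required subsidy $h$ vanishes from the fee-only cutoff $\xi^{\rm FO}:=A\underline s/(1-\theta)>\xi^{\rm cap}$ onward.

### 2.2 State Dynamics and Avoidable Failure

The following assumption is in force throughout. It is the specification of [11, Section 6], restricted to growing demand and nondegenerate correlation.

**Assumption 1 (Lognormal dynamics).** The increments of $(\log P_t,\log\xi_t)$ are i.i.d. bivariate normal. Their means are $\mu_P-\sigma_P^2/2$ and $\mu_\xi>0$, their standard deviations are $\sigma_P,\sigma_\xi>0$, and their correlation is $r\in(-1,1)$. Initially $\xi_0\ge\xi^{\rm cap}$, and token units are chosen so that $P_0=1$.

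**Definition 2 (Avoidable failure).** Let $\tau_{\rm fail}$ be the first date at which (3) is violated, and let
$$\tau_{\rm hand}:=\inf\{t:\xi_t\ge\xi^{\rm FO}\},\qquad \tau_{\rm cap}:=\inf\{t:\xi_t<\xi^{\rm cap}\}.$$
A *relapse* is the event $\tau_{\rm hand}<\tau_{\rm fail}<\infty$. *Avoidable failure* is the event
$$\mathsf{AF}:=\{\tau_{\rm fail}<\infty,\ \tau_{\rm cap}=\infty\}.$$

Since $\tau_{\rm fail}\le\tau_{\rm cap}$,
$$\mathbb P(\tau_{\rm fail}<\infty)=p_{\rm cap}+\mathbb P(\mathsf{AF}),\qquad p_{\rm cap}:=\mathbb P(\tau_{\rm cap}<\infty).$$
The floor $p_{\rm cap}$ is positive and dominates when the reserve is large, but reserve policy cannot change it. Minimizing lifetime failure probability is therefore the same as minimizing $\mathbb P(\mathsf{AF})$.

## 3 Lifetime Failure Probability

For $\rho\in[0,1)$, define
$$m:=\frac{\mu_\xi}{\sigma_\xi},\qquad \omega:=\sigma_P\sqrt{1-r^2},\qquad d:=\mu_P-\frac{\sigma_P^2}{2}-r\sigma_Pm+\log(1-\rho),$$
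$$v=v(\rho):=\sqrt{d^2+\omega^2m^2},\qquad \gamma=\gamma(\rho):=\frac{d+v}{\omega^2}>0 .\tag{4}$$
Here $d$ and $\omega$ are the drift and volatility of the log-value of a reserve with no inflows, after removing its co-movement with demand. We denote the standard normal density and distribution function by $\phi$ and $\Phi$.

### 3.1 A Horizon-Free Stress-Test Bound

We begin with a guarantee that can be evaluated at launch and covers all dates.

**Proposition 3 (Lifetime stress test).** *For every $R_0>0$,*
$$p_{\rm cap}\le\Big(\frac{\xi^{\rm cap}}{\xi_0}\Big)^{2\mu_\xi/\sigma_\xi^2},\qquad 
\mathbb P(\mathsf{AF})\le\max_{\xi^{\rm cap}\le\xi\le\xi^{\rm FO}}\Big(\frac{\xi}{\xi_0}\Big)^{(m-\gamma r\sigma_P)/\sigma_\xi}\Big(\frac{h(\xi)}{\rho R_0}\Big)^{\gamma}.$$

### 3.2 Exact Asymptotics

Proposition 3 ignores fee inflows. One might expect a long period of high demand to refill the reserve and improve the exponent. The next theorem shows that it does not.

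**Theorem 4 (Lifetime failure law).** *Fix all parameters except $\rho$ and $R_0$, and put $\ell:=\log(\rho R_0)$.*

*(i) There is a continuous function $K:[0,1)\to(0,\infty)$ such that*
$$\mathbb P(\mathsf{AF})=\big(K(\rho)+o(1)\big)\,(\rho R_0)^{-\gamma(\rho)}\,\ell^{-3/2}\qquad\text{as }\ell\to\infty,$$
*uniformly in $\rho\in(0,\bar\rho]$ for every $\bar\rho<1$.*

*(ii) For fixed $\rho$ and $R_0\to\infty$, conditionally on $\mathsf{AF}$,*
$$\frac{\tau_{\rm fail}-\ell/v}{\omega\sqrt{\ell/v^3}}\ \Longrightarrow\ \mathcal N(0,1).$$

**Remark 5.** The exponent does not depend on $\theta$, $N$, $\kappa$, $\beta$, or $\underline s$. These affect only the constant $K$, which is given implicitly by (13). Intuitively, a typical failing path lasts about $\ell/v$ dates. During this time log-demand makes an excursion of height about $\sqrt\ell$, while the log-value of the reserve falls by $\ell$. Fees collected during the excursion cannot offset a loss of that size.

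## 4 Relapse after Hand-Off

### 4.1 Failure before and after Hand-Off

To fail before hand-off, the protocol must run down its reserve while demand stays between the two cutoffs. Let
$$w:=\sigma_\xi^{-1}\log(\xi^{\rm FO}/\xi^{\rm cap}),$$
and let $\lambda$ be the largest eigenvalue of the integral operator with kernel $\phi(y-y')$ on $L^2[0,w]$. It satisfies $0<\lambda\le2\Phi(w/2)-1<1$. Define
$$\gamma_{\rm pre}:=\frac{d+\sqrt{d^2+\omega^2(m^2-2\log\lambda)}}{\omega^2}>\gamma .$$

**Theorem 6 (Almost every avoidable failure is a relapse).** *Fix $\theta$, $\rho$, and $\xi_0<\xi^{\rm FO}$, and let $R_0\to\infty$.*

*(i) We have $\mathbb P(\mathsf{AF},\ \tau_{\rm fail}<\tau_{\rm hand})=\Theta(R_0^{-\gamma_{\rm pre}})$. Consequently,*
$$\mathbb P(\tau_{\rm hand}<\tau_{\rm fail}\mid\mathsf{AF})=1-\Theta\big(R_0^{-(\gamma_{\rm pre}-\gamma)}(\log R_0)^{3/2}\big).$$

*(ii) For every fixed $M\ge1$,*
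$$\mathbb E\big[\#\{t\le\tau_{\rm fail}:\xi_t\le M\xi^{\rm FO}\}\ \big|\ \mathsf{AF}\big]=O(1).$$

Part (ii) shows that a fixed safety margin does not make the hand-off final. A protocol headed for avoidable failure typically lives for order $\log R_0$ dates. On all but boundedly many of them, in expectation, its demand exceeds the fee-only cutoff by any prescribed factor.

### 4.2 A Critical Payout Rate for Mature Protocols

We next consider a protocol far inside the fee-only region, possibly with no reserve left. Here fee retention can matter a great deal. Define
$$\rho_c:=1-\exp\left\{-\mu_P+\frac{\sigma_P^2}{2}-2\mu_\xi\Big(1-\frac{r\sigma_P}{\sigma_\xi}\Big)\right\}.$$
This number may be nonpositive, in which case only part (ii) below applies.

**Theorem 7 (Self-insurance threshold).** *Fix $\theta,\rho\in(0,1)$ and let $\xi_0\to\infty$. Then $p_{\rm cap}=\Theta(\xi_0^{-2\mu_\xi/\sigma_\xi^2})$, and the following hold.*

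*(i) If $\rho<\rho_c$, then $\mathbb P(\mathsf{AF})/p_{\rm cap}=O(\xi_0^{-c})$ for some $c>0$, uniformly in $R_0\ge0$.*

*(ii) If $\rho>\rho_c$ and $R_0=O(\xi_0^2)$, then $\mathbb P(\mathsf{AF})=\Theta(p_{\rm cap})$.*

The scale $\xi_0^2$ is that of one period's potential fee revenue. Below the critical rate, any positive retention share removes almost all avoidable risk. Above it, no fixed retention share does.

**Example 8.** Take the illustrative parameters of [11]: $N=5$, $\theta=0.25$, $\rho=0.04$, $\kappa=0.6$, $\beta=0.8$, $\underline s=1$, $\mu_P=0.005$, $\sigma_P=0.16$, and $\sigma_\xi=0.1$. Choose $\mu_\xi=0.02$ and $r=0$. Then $\gamma\approx0.374$, while $\gamma_{\rm pre}>1.67$.

Asymptotically, halving avoidable risk requires about $6.4$ times the reserve. The pre-hand-off exponent would suggest a factor of at most $1.52$. Also $\rho_c\approx0.032$, so the payout rate $0.04$ is too high for self-insurance.

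## 5 Payout Design for Lifetime Security

We now keep $\theta$ fixed and allow a rate $\rho_t\in[0,1]$ at each date. Validators play (1) with $V_t=\rho_tP_tR_t$. We compare three classes of rules, each of which may depend on $R_0$ and on the model parameters.

- An *adaptive* rule chooses $\rho_t$ from the history through date $t$.
- A *calendar* rule fixes $(\rho_t)$ in advance. Its *release schedule* is $q_t:=R_0\rho_t\prod_{k<t}(1-\rho_k)$.
- A *constant* rule has $\rho_t=\rho\in(0,1)$, as in [11].

Let $\mathrm{Risk}_{\rm ad}$, $\mathrm{Risk}_{\rm cal}$, and $\mathrm{Risk}_{\rm const}$ be the infima of $\mathbb P(\mathsf{AF})$ over these classes. Write $L:=\log R_0$, $\gamma_0:=\gamma(0)$, and $v_0:=v(0)$.

**Theorem 9 (Optimal payout rules).** *Fix $\theta$ and $\xi_0$, and let $R_0\to\infty$.*

*(i) $\mathrm{Risk}_{\rm ad}=\Theta\big(R_0^{-\gamma_0}L^{-3/2}\big)$. Paying exactly the shortfall $h(\xi_t)$, for as long as possible, attains this order.*

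*(ii) $\mathrm{Risk}_{\rm cal}=\Theta\big((R_0/\sqrt L)^{-\gamma_0}L^{-3/2}\big)$. This order is attained by releasing the whole reserve on the bell-shaped schedule*
$$q_t\propto\big(1+(t-L/v_0)^2/L\big)^{-1}.$$

*(iii) $\mathrm{Risk}_{\rm const}\sim K(0)\big(v_0R_0/(eL)\big)^{-\gamma_0}L^{-3/2}$. A constant rule has $\mathbb P(\mathsf{AF})\sim\mathrm{Risk}_{\rm const}$ if and only if*
$$\rho\sim v_0/\log R_0 .$$

*(iv) Every calendar rule with a nonincreasing release schedule has $\mathbb P(\mathsf{AF})\ge c\,\mathrm{Risk}_{\rm const}$, with $c>0$ independent of the rule.*

**Corollary 10 (Required reserve).** *As $p\to0$, the initial reserve needed to achieve $\mathbb P(\mathsf{AF})\le p$ is*
$$\Theta\Big(p^{-1/\gamma_0}\,\big(\log\tfrac1p\big)^{\,j-3/(2\gamma_0)}\Big),$$
*where $j=0$ for adaptive rules, $j=\frac12$ for calendar rules, and $j=1$ for constant rules.*

**Remark 11.** The three orders reflect what each rule can do about the relapse date. An adaptive rule waits for it. A calendar rule covers the window of width about $\sqrt L$ in which it is likely to fall. A nonincreasing schedule, such as geometric decay or periodic halving, must also pay for the roughly $L/v_0$ dates before that window.

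## 6 Conclusion and Future Work

Under Assumption 1, a large reserve serves mainly as insurance against relapse. An assessment that stops at the first hand-off sees a vanishing share of avoidable risk and gives the wrong exponent. Fee retention leaves the lifetime exponent unchanged, although it protects a mature protocol whose payout rate is below $\rho_c$. The payout rate matters in both regimes.

Apart from Proposition 3, our results are asymptotic. They also rely on myopic validators and on exogenous lognormal price and demand. Natural next steps are the critical case $\rho=\rho_c$, sharp constants for adaptive and calendar rules, and a model in which a loss of security feeds back into price and demand.

## A Probabilistic Setup

Positive constants $c,C$ may change from line to line. They never depend on $R_0$, $\ell$, or the date.

### A.1 Coordinates

Three facts follow directly from (1) and (3).

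- **(E1)** $F$ is continuous, $0\le F\le\xi^2/(4\beta)$, $F(V,\xi)=\xi^2F(V/\xi^2,1)$, and $F(0,1)>0$.
- **(E2)** Let $c_*:=\frac{N}{N-1}(A-(1-\theta)\beta)/\beta^2>0$. If $V\ge c_*\xi^2$, then $s^*=\xi/\beta$. Hence $F=0$, and the state is secure provided $\xi\ge\xi^{\rm cap}$.
- **(E3)** If $\xi\le(1+1/N)\xi^{\rm cap}$, then $h(\xi)\ge\underline h:=\kappa\underline s^2/(N-1)$.

Define
$$Y_t:=\frac{\log(\xi_t/\xi^{\rm cap})}{\sigma_\xi},\qquad S_t:=\log\big((1-\rho)^tP_t\big)-r\sigma_P(Y_t-Y_0),\qquad Z_t:=\log V_t-r\sigma_PY_t .$$
Then $Y$ and $S$ are independent random walks with increments $\mathcal N(m,1)$ and $\mathcal N(d,\omega^2)$. We have $S_0=0$, and $\tau_{\rm cap}$ is the first date with $Y_t<0$. Write $y_0:=Y_0$ and $z_0:=Z_0=\ell-r\sigma_Py_0$.

We identify $(y,z)$ with the corresponding pair $(V,\xi)$. Equation (2) becomes
$$Z_{t+1}=J(Y_t,Z_t)+S_{t+1}-S_t,\qquad J(y,z):=\log\Big(V+\frac{\rho\theta}{1-\rho}F(V,\xi)\Big)-r\sigma_Py\ \ge z .\tag{5}$$
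In particular, $Z_t\ge z_0+S_t$. Recursion (5) also defines an auxiliary chain for $\rho=0$, in which $V_t=e^\ell P_t$.

Put $\alpha:=2\sigma_\xi-r\sigma_P$ and $z_*:=\log(c_*(\xi^{\rm cap})^2)$. Define the sets
$$D:=\{y\ge0,\ V<h(\xi)\},\qquad G:=\{y\ge0,\ z<z_*+\alpha y\},$$
neither of which depends on $\rho$. The event $\mathsf{AF}$ says that $(Y,Z)$ visits $D$ and $Y$ never becomes negative. By (E2), $D\subset G$, and $J(y,z)=z$ whenever $y\ge0$ and $(y,z)\notin G$. Moreover,
$$D\subset[0,w)\times(-\infty,z_1],\qquad z_1:=z_*+|\alpha|w .$$

### A.2 Random-Walk Estimates

Let
$$\Lambda(a,b):=\log\mathbb E\,e^{-a(Y_1-Y_0)-bS_1}=\tfrac12a^2-ma+\tfrac12\omega^2b^2-db .$$
By (4), $\Lambda(m,\gamma)=0$. Also $\Lambda(2m,0)=0$.

**Lemma 12 (Lundberg bound).** *If $b\ge0$ and $\Lambda(a,b)\le0$, the chain started at $(y,z)$ visits $D$ with probability at most*
$$e^{-ay-bz}\sup_{(y',z')\in D}e^{ay'+bz'}\le Ce^{-ay-bz}.$$

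*Proof.* By (5), $e^{-aY_t-bZ_t}$ is a nonnegative supermartingale. Apply the maximal inequality. ∎

Let $p_n(x,y)$ be the density at $y\ge0$, after $n$ steps, of a walk with $\mathcal N(0,1)$ increments that starts at $x\ge0$ and is killed on becoming negative.

**Lemma 13 (Killed walk).** *There is a positive function $H$ such that, for all $x,y\ge0$,*
$$p_n(x,y)\le C(1+x)(1+y)n^{-3/2},\qquad n^{3/2}p_n(x,y)\to H(x)H(y).$$

*Proof.* By [1, Proposition 2.3], for integers $k\ge1$,
$$\int_{k-1}^kp_n(x,u)\,du\le C(1+x)(1+k)n^{-3/2}.$$
By [7, Theorem 1.3], for nonnegative directly Riemann integrable $f$ with $\int_0^\infty(1+u)^2f(u)\,du<\infty$,
$$n^{3/2}\int_0^\infty p_n(x,u)f(u)\,du\to\sqrt{2/\pi}\;U(x)\int_0^\infty f(u)U(u)\,du .$$
Here $U>0$ is the harmonic function of the killed walk, so $\int_0^\infty\phi(y-u)U(u)\,du=U(y)$. Apply both results to $p_{n+1}(x,y)=\int_0^\infty p_n(x,u)\phi(y-u)\,du$, and set $H:=(2/\pi)^{1/4}U$. ∎

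Let $g_n$ be the density of $\mathcal N(vn,\omega^2n)$. On $\{\tau_{\rm cap}>n\}$, the density of $Y_n$ is $e^{m(y-y_0)-m^2n/2}p_n(y_0,y)$. By (4), the density of $S_n$ is $e^{\gamma s+m^2n/2}g_n(-s)$. Therefore
$$\mathbb P(\tau_{\rm cap}>n,\ Y_n\in dy,\ S_n\in ds)=e^{m(y-y_0)+\gamma s}\,p_n(y_0,y)\,g_n(-s)\,dy\,ds .\tag{6}$$

**Lemma 14 (Gaussian sums).** *Fix $a>0$ and $k\ge0$, and let $v$ range over a compact subset of $(0,\infty)$.*

*(a) $g_n(x)\le Cn^{-1/2}e^{-a|x-vn|/\sqrt n}$.*

*(b) For all real $x$, $\sum_{n\ge1}n^{-3/2}g_n(x)\le C(1+|x|)^{-3/2}$. For $x\ge1$,*
$$\sum_{n\ge1}n^{-2}\Big(1+\frac{|x-vn|}{\sqrt x}\Big)^ke^{-a|x-vn|/\sqrt n}\le Cx^{-3/2}.$$

*(c) Suppose $x\to\infty$ and $(vt-x)/(\omega\sqrt{x/v})\to u\in(-\infty,\infty]$, where $t=\infty$ is allowed. Then*
$$x^{3/2}\sum_{1\le n\le t}n^{-3/2}g_n(x)=\sqrt v\,\Phi(u)+o(1),$$
*and the terms with $vn<x/2$ contribute $o(1)$.*

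*Proof.* Part (a) follows from $e^{-u^2/(2\omega^2)}\le Ce^{-a|u|}$.

If $x\le0$, or if $x>0$ and $vn\notin[x/2,2x]$, then $|x-vn|\ge(|x|+vn)/3$. Hence $|x-vn|/\sqrt n\ge c(\sqrt{|x|}+\sqrt n)$, and these terms contribute $O(e^{-c\sqrt{|x|}})$ to each sum. Every remaining term is at most $Cx^{-2}e^{-c|x-vn|/\sqrt x}$. Summing gives (b).

For (c), put $u_n:=(vn-x)/(\omega\sqrt{x/v})$. Uniformly for bounded $u_n$,
$$x^{3/2}n^{-3/2}g_n(x)\sim\sqrt v\,\phi(u_n)(u_{n+1}-u_n).$$
This is a Riemann sum, and the preceding bounds control its tails. ∎

We also use Lorden's inequality [10]. For a random walk whose increment $X$ has positive mean, the expected overshoot at first passage above any level beyond the starting point is at most $\mathbb E[X_+^2]/\mathbb EX$.

### A.3 Paths That Fail Despite Fee Inflows

For $\rho\in[0,1)$, define
$$\overline V_{n+1}(\rho,\ell):=P_{n+1}\Big[(1-\rho)^{n+1}e^\ell+\sum_{k=0}^n(1-\rho)^{n-k}\frac{\xi_k^2}{4\beta P_k}\Big].$$
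By (2) and (E1), the chain (5) satisfies $V_{n+1}\le\overline V_{n+1}(\rho,\ell)$. Let $w':=\sigma_\xi^{-1}\log(1+1/N)<w$. Whenever $0\le Y_{n+1}\le w'$, substituting the coordinates gives
$$\overline V_{n+1}\le Ce^{S_{n+1}-S_n}\big(e^{\ell-r\sigma_Py_0+S_n}+\Sigma_n\big),\qquad \Sigma_n:=\sum_{k=0}^ne^{S_n-S_k+\alpha Y_k},\tag{7}$$
with $C$ independent of $y_0$. Define
$$\mathrm{Crash}_n(M):=\{0\le Y_{n+1}\le w',\ \ S_{n+1}-S_n\le-M,\ \ Y_t>w'\text{ for all }t>n+1\}.$$
Since $m>0$, for fixed $M$ and $W$ we have
$$\mathbb P\big(\mathrm{Crash}_n(M)\mid\text{history through }n\big)\ge c\quad\text{on }\{0\le Y_n\le W\}.\tag{8}$$
The same bound holds at stopping times.

**Lemma 15 (Failure events).** *Fix $\rho\in[0,1)$ and $y_0\ge0$, and let $I_\ell:=\{n\in\mathbb N:|n-\ell/v|\le\sqrt\ell\}$. For large $\ell$ there are disjoint events $E_n\subset\{\tau_{\rm cap}=\infty\}$, $n\in I_\ell$, determined by price and demand, such that*
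$$\mathbb P(E_n)\ge ce^{-\gamma\ell}\ell^{-2}\qquad\text{and}\qquad\overline V_{n+1}(\rho,\ell)<h(\xi_{n+1})\ \text{ on }E_n .$$

*Proof.* Let $B_n:=\{\tau_{\rm cap}>n,\ Y_n\in[0,1],\ \ell+S_n\in[0,1]\}$. For $n\in I_\ell$ we have $g_n\ge c\ell^{-1/2}$ on $[\ell-1,\ell]$. Thus (6) and Lemma 13 give $\mathbb P(B_n)\ge ce^{-\gamma\ell}\ell^{-2}$.

We next bound a small moment of $\Sigma_n$ given $B_n$. The walks $Y$ and $S$ remain independent under this conditioning. Given $S_n$, the variable $S_n-S_{n-j}$ is normal, with mean $jS_n/n\le-jv/2$ and variance at most $\omega^2j$. For $\epsilon\in(0,1)$, therefore,
$$\mathbb E[e^{\epsilon(S_n-S_{n-j})}\mid B_n]\le e^{-\epsilon vj/2+\epsilon^2\omega^2j/2}.$$
For $1\le j<n$, the conditional density of $Y_{n-j}$ at $y\ge0$ is
$$\frac{p_{n-j}(y_0,y)\int_0^1p_j(y,y')e^{my'}dy'}{\int_0^1p_n(y_0,y')e^{my'}dy'}\le C(1+j)^{3/2}(1+y)\int_0^1\frac1{\sqrt j}\,\phi\Big(\frac{y-y'}{\sqrt j}\Big)dy' .$$
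Here we used Lemma 13 and $n\le(1+j)(n-j)$. Since $1+y\le e^{\epsilon y}/\epsilon$, it follows that
$$\mathbb E[e^{\epsilon\alpha Y_{n-j}}\mid B_n]\le C_\epsilon(1+j)^{3/2}e^{\epsilon^2(1+|\alpha|)^2j/2}.$$
This bound is trivial for $j=0$ and $j=n$.

For small fixed $\epsilon$, the product of the two bounds is summable in $j$. Subadditivity of $x\mapsto x^\epsilon$ gives $\mathbb E[\Sigma_n^\epsilon\mid B_n]\le C$. Hence $\mathbb P(\Sigma_n\le M_1\mid B_n)\ge1/2$ for some constant $M_1$.

Set $E_n:=B_n\cap\{\Sigma_n\le M_1\}\cap\mathrm{Crash}_n(M_2)$. For a large constant $M_2$, (7) and (E3) give $\overline V_{n+1}<\underline h\le h(\xi_{n+1})$ on $E_n$. The probability bound follows from (8). The events are disjoint because, on $E_n$, the last date with $Y_t\le w'$ is $n+1$. ∎

## B Postponed Proofs

### B.1 Proof of Proposition 3

The maximal inequality for the martingale $e^{-2mY_t}$ gives $p_{\rm cap}\le e^{-2my_0}$, which is the first bound. For the second, apply Lemma 12 with $(a,b)=(m,\gamma)$ and use $my+\gamma z=(m-\gamma r\sigma_P)y+\gamma\log V$. ∎

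### B.2 Proof of Theorem 4

We work with the chain (5) for $\rho\in[0,\bar\rho]$, including the auxiliary case $\rho=0$.

*Step 1: one-step defects.* For a starting state with $y\ge0$, let $u_j(y,z)$ be the probability that the chain first visits $D$ at date $j$ and that $Y$ never becomes negative. Put $u:=\sum_ju_j$, so that $\mathbb P(\mathsf{AF})=u(y_0,z_0)$. Let $\mathcal T$ be the killed transition operator without inflows:
$$\mathcal Tf(y,z):=\mathbb E\big[f(Y_1,z+S_1);\,Y_1\ge0\ \big|\ Y_0=y\big].$$
Define $f_j:=u_j-\mathcal Tu_{j-1}$, with $u_{-1}:=0$. Outside $G$ the state is not in $D$ and $J(y,z)=z$, so $f_j=0$ there by the Markov property. Consequently,
$$u_t=\sum_{j=0}^t\mathcal T^{t-j}f_j,\qquad\sum_jf_j=u-\mathcal Tu,\qquad\sum_j|f_j|\le(u+\mathcal Tu)\mathbf 1_G .\tag{9}$$

*Step 2: integrability.* Take $\epsilon\in(0,m)$ and $\delta:=\epsilon^2/(\omega m)$, with $\epsilon$ so small that $\delta<\gamma$ on $[0,\bar\rho]$ and $|\alpha|\delta<\epsilon$. Since $v\ge\omega m$,
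$$\Lambda(m+\epsilon,\gamma-\delta)=\frac{\epsilon^2}{2}-v\delta+\frac{\omega^2\delta^2}{2}\le-\frac{\epsilon^2}{2}+\frac{\epsilon^4}{2m^2}<0 .$$
Lemma 12 gives $u\le Ce^{-(m+\epsilon)y-(\gamma-\delta)z}$, and applying $\mathcal T$ preserves this bound. By (9), uniformly in $\rho$,
$$e^{my+\gamma z}\sum_j|f_j(y,z)|\le Ce^{-\epsilon y+\delta z}\mathbf 1_G(y,z).\tag{10}$$
Write $z=\alpha y+z'$. The right side becomes $Ce^{-(\epsilon-\alpha\delta)y+\delta z'}$ on $\{y\ge0,\ z'<z_*\}$. It is therefore integrable against every polynomial.

*Step 3: continuity in $\rho$.* Let $\rho_i\to\rho$, and run the corresponding chains from a common state with the same shocks. The walk $Y$ does not depend on the rate, and each $Z_t$ is continuous in it. Almost surely, only finitely many dates have $Y_t\le w$. For $t\ge1$ the pair $(Y_t,Z_t)$ has a density, so it almost surely avoids the boundary of $D$.

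The indicators of $\mathsf{AF}$ thus converge almost surely, and $u$ is pointwise continuous in $\rho$. So is $\mathcal Tu$, because $0\le u\le1$ and the Gaussian kernel is $L^1$-continuous in $\rho$.

*Step 4: the limit.* For large $z_0$ the initial state is outside $G$. By (6) and (9),
$$e^{my_0+\gamma z_0}\,\mathbb P(\mathsf{AF},\tau_{\rm fail}\le t)=\sum_{j\ge0}\iint_Ge^{my+\gamma z}f_j(y,z)\sum_{1\le n\le t-j}p_n(y_0,y)g_n(z_0-z)\,dy\,dz .\tag{11}$$
Lemmas 13 and 14(b), together with $z_0\le(1+|z_0-z|)(1+|z|)$, give
$$z_0^{3/2}\sum_{n\ge1}p_n(y_0,y)g_n(z_0-z)\le C(1+y)(1+|z|)^{3/2}.\tag{12}$$
By (10) and (12), formula (11) converges absolutely and extends to $t=\infty$.

Take $t=\infty$ and any sequence along which $z_0\to\infty$ and the rate converges to some $\rho\in[0,\bar\rho]$. By Lemmas 13 and 14(c), the left side of (12) tends to $\sqrt v\,H(y_0)H(y)$. Step 3 and dominated convergence now give $e^{\gamma\ell}\ell^{3/2}\,\mathbb P(\mathsf{AF})\to K(\rho)$, where
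$$K(\rho):=\sqrt v\,H(y_0)\,e^{-(m-\gamma r\sigma_P)y_0}\iint_GH(y)\,e^{my+\gamma z}(u-\mathcal Tu)(y,z)\,dy\,dz .\tag{13}$$
The function $K$ is continuous by (10) and Step 3. Since the sequence was arbitrary, the convergence is uniform on $[0,\bar\rho]$.

*Step 5: positivity.* Fix $\rho\in[0,1)$. Each event $E_n$ of Lemma 15 is contained in $\mathsf{AF}$. Summing over $I_\ell$ gives $\mathbb P(\mathsf{AF})\ge ce^{-\gamma\ell}\ell^{-3/2}$. Hence $K(\rho)>0$, which completes (i).

*Step 6: the failure date.* Fix $\rho$ and $x\in\mathbb R$, and take $t=\lfloor\ell/v+x\omega\sqrt{\ell/v^3}\rfloor$ in (11). For each fixed $(j,y,z)$, Lemma 14(c) shows that $z_0^{3/2}$ times the inner sum tends to $\sqrt v\,H(y_0)H(y)\Phi(x)$. Dominated convergence gives $\mathbb P(\tau_{\rm fail}\le t\mid\mathsf{AF})\to\Phi(x)$. ∎

### B.3 Proof of Theorem 6

Take $R_0$ large enough that $z_0>z_1$.

*Part (i).* By Jentzsch's theorem [8], a continuous strictly positive kernel on a compact interval has a positive leading eigenvalue with a continuous strictly positive eigenfunction. Let $\psi$ be this eigenfunction for $\lambda$. Evaluating the eigenvalue equation at a maximum of $\psi$ gives $\lambda\le2\Phi(w/2)-1$.

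The definition of $\gamma_{\rm pre}$ says that $\mathbb Ee^{-\gamma_{\rm pre}S_1}=e^{m^2/2}/\lambda$. Hence
$$\mathcal M_t:=\mathbf 1\{Y_0,\dots,Y_t\in[0,w)\}\,\psi(Y_t)\,e^{-mY_t-\gamma_{\rm pre}S_t}$$
is a martingale. Let $\mathbb P'$ be the law with density $\mathcal M_t/\mathcal M_0$ through date $t$. Under $\mathbb P'$, the process $Y$ stays in $[0,w)$, and $S$ is a Gaussian walk with drift $d-\omega^2\gamma_{\rm pre}<0$.

Let $\tau:=\inf\{t:z_0+S_t\le z_1\}$, with overshoot $O:=z_1-z_0-S_\tau$. Let $B:=\{\tau<\infty,\ Y_0,\dots,Y_\tau\in[0,w)\}$. Then
$$\mathbb P(B)=\mathbb E'[\mathcal M_0/\mathcal M_\tau]=\Theta\big(e^{-\gamma_{\rm pre}z_0}\,\mathbb E'e^{-\gamma_{\rm pre}O}\big)=\Theta(R_0^{-\gamma_{\rm pre}}).$$
The last step uses $O\ge0$, Lorden's inequality, and Jensen's inequality.

Since $Z_t\ge z_0+S_t$, an avoidable failure before hand-off implies $B$. This gives the upper bound.

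Conversely, on $B$ the chain stays outside $G$ before date $\tau$, by induction and the choice of $z_1$. It receives no inflows before then, so $Z_\tau\le z_1$. By (E1), $J$ is bounded above on $[0,w]\times(-\infty,z_1]$. For a large constant $M$, (5) and (E3) show that $B\cap\mathrm{Crash}_\tau(M)$ forces an avoidable failure before hand-off. The lower bound follows from (8).

Finally, failure cannot occur at date $\tau_{\rm hand}$. Dividing by the asymptotics in Theorem 4 gives the conditional statement.

*Part (ii).* Put $w_M:=w+\sigma_\xi^{-1}\log M$. The expectation of the count on the event $\mathsf{AF}$ is at most
$$\sum_{n\ge1}\sum_{k=0}^n\mathbb P\big(\tau_{\rm cap}>n,\ Y_k\le w_M,\ Y_n\le w,\ z_0+S_n\le z_1\big).$$
Split the killed density in (6) at date $k$ and apply Lemma 13 to each piece. The summand is at most
$$C(1+k)^{-3/2}(1+n-k)^{-3/2}\int_{-\infty}^{z_1}e^{\gamma(z-z_0)}g_n(z_0-z)\,dz .$$
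The prefactors sum over $k$ to at most $Cn^{-3/2}$. By Lemma 14(b), the total is $O(e^{-\gamma z_0}z_0^{-3/2})$, which is $O(\mathbb P(\mathsf{AF}))$ by Theorem 4. ∎

### B.4 Proof of Theorem 7

In this proof, constants do not depend on $y_0$. Substitution shows that $d+\alpha m=\log\frac{1-\rho}{1-\rho_c}$, which has the sign of $\rho_c-\rho$.

*The order of the floor.* The martingale $e^{-2mY_t}$ gives
$$p_{\rm cap}+\mathbb P(\mathsf{AF})\le\mathbb P\big(\inf_tY_t\le w\big)\le Ce^{-2my_0}.\tag{14}$$
Let $\mathbb P^-$ be the law under which $Y$ has drift $-m$ and $S$ is unchanged. Through date $n$, we have $d\mathbb P/d\mathbb P^-=e^{2m(Y_n-y_0)}$.

By Lorden's and Markov's inequalities, there is a constant $W$ such that $\tau:=\inf\{t:Y_t\le W\}$ satisfies $\mathbb P^-(Y_\tau\ge0)\ge1/2$ for all $y_0>W$. Changing measure and taking one further downward step gives $p_{\rm cap}\ge ce^{-2my_0}$. Together with (14), this is the stated order.

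*Part (i).* Since $\theta>0$, (E1) gives $V+\frac{\rho\theta}{1-\rho}F(V,\xi)\ge c\xi^2$ for all $V\ge0$. Hence $Z_1\ge\alpha y_0-C+S_1$ for every $R_0\ge0$. For $y_0>w$ there is no failure at date $0$. Applying Lemma 12 from date $1$ gives
$$\mathbb P(\mathsf{AF})\le Ce^{-(a+\alpha b)y_0}\qquad\text{whenever }b\ge0\text{ and }\Lambda(a,b)\le0 .$$
Take $b=\epsilon$ and $a=2m-\alpha\epsilon+\epsilon^2$. Then $\Lambda(a,b)=-(d+\alpha m)\epsilon+O(\epsilon^2)<0$ for small $\epsilon>0$, while $a+\alpha b=2m+\epsilon^2$. This proves (i).

*Part (ii).* Under $\mathbb P^-$, the walk $X:=S-\alpha Y$ has drift $d+\alpha m<0$. Choose $\epsilon\in(0,1)$ with $\eta:=\mathbb E^-e^{\epsilon(X_1-X_0)}<1$. Since $\Sigma_n=e^{\alpha Y_n}\sum_{k\le n}e^{X_n-X_k}$,
$$\mathbb E^-[\Sigma_\tau^\epsilon;\,Y_\tau\ge0]\le C\sum_{j,k\ge0}\mathbb E^-\big[e^{\epsilon(X_{k+j}-X_k)};\,Y_{k+j}\in[0,W]\big]\le C\sum_{j\ge0}\eta^j\,\sup_x\sum_{k\ge0}\mathbb P^-(Y_k\in[x,x+W]).$$
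The second inequality holds because the increments after date $k$ are independent of $Y_k$ and their law does not depend on $k$. The supremum is finite and independent of $y_0$, because $Y$ has nonzero drift.

Thus $\mathbb P^-(Y_\tau\ge0,\ \Sigma_\tau\le M_1)\ge1/4$ for some constant $M_1$. Changing measure,
$$\mathbb P(\tau<\infty,\ Y_\tau\ge0,\ \Sigma_\tau\le M_1)\ge\tfrac14e^{-2my_0}.$$
Since $e^\ell=\rho R_0\le C\xi_0^2$, the first term in the parentheses of (7) is at most a constant times the $k=0$ term of $\Sigma_n$. Intersecting with $\mathrm{Crash}_\tau(M_2)$, for a large constant $M_2$, therefore forces $\mathsf{AF}$. By (8), $\mathbb P(\mathsf{AF})\ge ce^{-2my_0}$. The matching upper bound is (14). ∎

### B.5 Proof of Theorem 9

In Steps 1–3, the walk $S$, the densities $g_n$, and Lemma 15 are taken at $\rho=0$.

*Step 1: lower bounds.* Every rule satisfies $V_{n+1}\le P_{n+1}R_{n+1}\le\overline V_{n+1}(0,L)$. Lemma 15 with $\ell=L$ gives the lower bound in (i).

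A calendar rule pays at most $q_{n+1}$ tokens plus all past inflows at date $n+1$. Thus $V_{n+1}\le\overline V_{n+1}(0,\ell)$ whenever $q_{n+1}\le e^\ell$. Take $e^\ell=2R_0/\sqrt L$. Since $\sum_tq_t\le R_0$, at most $\sqrt L/2$ dates violate this condition, while $|I_\ell|\ge\sqrt L$ for large $R_0$. Summing $\mathbb P(E_n)$ over the remaining $n\in I_\ell$ gives the lower bound in (ii).

If $(q_t)$ is nonincreasing, then $q_t\le R_0/(t+1)$. With $e^\ell=2v_0R_0/L$ and $R_0$ large, every $n\in I_\ell$ has $q_{n+1}\le e^\ell$. Hence $\mathbb P(\mathsf{AF})\ge c(R_0/L)^{-\gamma_0}L^{-3/2}$. This gives (iv) once (iii) is proved.

*Step 2: the shortfall rule.* Under this rule, $\mathsf{AF}$ implies $\sum_{t<\tau_{\rm cap}}h(\xi_t)/P_t>R_0$. The date-$0$ term is a constant, and each later term is at most $Ce^{-S_t}\mathbf 1\{Y_t\le w\}$.

Put $\ell:=L-C_1$ for a large constant $C_1$. For $j\in\mathbb Z$, let $\nu_j$ count the dates $1\le t<\tau_{\rm cap}$ with $Y_t\le w$ and $\ell+S_t\in[j,j+1)$. Then $\mathsf{AF}$ implies $\sum_j\nu_je^{-j}>3$. Since $\sum_{j\ge1}j^2e^{-j}<3$, some $j$ has $\nu_j>(j_+)^2$.

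By (6) and Lemmas 13 and 14(b),
$$\mathbb E\nu_j\le Ce^{-\gamma_0(\ell-j)}(1+|\ell-j|)^{-3/2}\le Ce^{-\gamma_0\ell}\ell^{-3/2}\,e^{\gamma_0j}(1+|j|)^{3/2}.$$
From any point of $[0,w]$, the walk $Y$ returns to $[0,w]$ with probability at most some $\eta<1$. The strong Markov property gives $\mathbb P(\nu_j>k)\le\eta^k\,\mathbb E\nu_j$. Therefore
$$\mathbb P(\mathsf{AF})\le Ce^{-\gamma_0\ell}\ell^{-3/2}\sum_{j\in\mathbb Z}e^{\gamma_0j}(1+|j|)^{3/2}\eta^{(j_+)^2}.$$
The series converges, which completes (i).

*Step 3: the bell-shaped schedule.* Normalize the stated schedule so that $\sum_tq_t=R_0$, and set $\rho_t:=q_t/\sum_{k\ge t}q_k$. Inflows are nonnegative, so $V_t\ge P_tq_t$.

Put $\ell:=\log(R_0/\sqrt L)$ and $x_n:=|\ell-v_0n|/\sqrt\ell$. The normalizing sum is $O(\sqrt L)$ and $L-\ell=o(\sqrt L)$, so $q_n\ge ce^\ell(1+x_n)^{-2}$. In particular, date $0$ is secure for large $R_0$.

An avoidable failure at date $n\ge1$ requires $\tau_{\rm cap}>n$, $Y_n\le w$, and
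$$\ell+S_n\le\zeta_n:=C+2\log(1+x_n).$$
With $a=\gamma_0/2$, Lemma 14(a) gives $g_n(\ell-z)\le Cn^{-1/2}e^{a|z|}e^{-a|\ell-v_0n|/\sqrt n}$. By (6) and Lemma 13, the probability of such a failure is at most
$$Ce^{-\gamma_0\ell}n^{-3/2}\int_{-\infty}^{\zeta_n}e^{\gamma_0z}g_n(\ell-z)\,dz\le Ce^{-\gamma_0\ell}\,n^{-2}(1+x_n)^{3\gamma_0}e^{-a|\ell-v_0n|/\sqrt n}.$$
By Lemma 14(b), the sum over $n$ is $O(e^{-\gamma_0\ell}\ell^{-3/2})$. This completes (ii).

*Step 4: constant rates.* Differentiating (4) gives
$$\gamma'(\rho)=-\frac{\gamma(\rho)}{(1-\rho)\,v(\rho)}<0 .\tag{15}$$
We first exclude extreme rates.

- If $\rho\ge1/2$, then $V_{n+1}\le\overline V_{n+1}(1/2,L)$. Lemma 15 gives $\mathbb P(\mathsf{AF})\ge cR_0^{-\gamma(1/2)}L^{-3/2}$.
- If $\rho\le R_0^{-1/2}$, then $V_{n+1}\le\overline V_{n+1}(0,L/2)$. Lemma 15 gives $\mathbb P(\mathsf{AF})\ge cR_0^{-\gamma_0/2}L^{-3/2}$.

Up to logarithmic factors, both bounds exceed the claimed optimum by a positive power of $R_0$.

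For the remaining rates, $\ell=\log(\rho R_0)\in[L/2,L]$. Put $x:=\rho L$. The uniform statement in Theorem 4 gives
$$\frac{\mathbb P(\mathsf{AF})}{(R_0/L)^{-\gamma_0}L^{-3/2}}=\big(K(\rho)+o(1)\big)\Big(\frac L\ell\Big)^{3/2}x^{-\gamma_0}\,e^{(\gamma_0-\gamma(\rho))\ell}.$$
By (15) and the positivity of $K$, this ratio is at least $cx^{-\gamma_0}e^{cx}$. Hence near-optimal rates keep $x$ in a compact subset of $(0,\infty)$.

On such a set, $\rho\to0$, $\ell/L\to1$, and $(\gamma_0-\gamma(\rho))\ell\to\gamma_0x/v_0$, all uniformly. The ratio therefore converges uniformly to
$$K(0)\big(e^{x/v_0}/x\big)^{\gamma_0}.$$
Its unique minimum is at $x=v_0$, with value $K(0)(e/v_0)^{\gamma_0}$. This proves (iii). ∎

### B.6 Proof of Corollary 10

Apply Lemma 15 with $\rho=0$ and a fixed large $\ell$. It shows that avoidable risk is bounded away from zero, over all rules, on every bounded range of $R_0$. The required reserve therefore tends to infinity as $p\to0$.

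By Theorem 9, the optimal risk in each class is $\Theta\big((R_0/L^j)^{-\gamma_0}L^{-3/2}\big)$ with the stated $j$. At the crossing point with level $p$, we have $L\sim\gamma_0^{-1}\log(1/p)$. Solving for $R_0$ gives the result. ∎
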